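# Sketch, Defer and Lift: Optimal Memory for One-Pass Exact Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch-and-lift (SL) clusters a subsample and labels every other point by its nearest centroid. It can therefore be run in a single pass that remembers only the subsample. We ask how much of the data *any* single-pass method must remember in order to label every point correctly. For a balanced high-dimensional mixture of $K$ Gaussians in $\mathbb R^p$ with separation $\Delta$, we determine this memory up to constants, down to the exact recovery cutoff of the full data. Further above the cutoff we also find the sharp constant. For example, if $p\le n\le p^{O(1)}$ and $\log n\ll\Delta^2\le p^{o(1)}$, the least memory with which the expected number of mistakes can vanish is
$$\Big(\frac{34K}{3}+o(1)\Big)\frac{p^2\log^2p}{\Delta^6}\quad\text{nats}.$$
We also give the sharp cutoff for the number of labels that must be postponed. It is at most a quarter of the SL subsample size.

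## 1 INTRODUCTION

Exact recovery in the Gaussian mixture model (GMM) has a sharp separation cutoff (Ndaoud, 2022; Chen and Yang, 2021), which is attained by the semidefinite relaxation of $K$-means. To make the relaxation scalable, Zhuang, Chen and Yang (2022) solve it on a small subsample, the *sketch*, and *lift* the solution to the remaining points by a nearest-centroid rule. Their concern is running time. However, a lifted point is read once and then forgotten, so the sketch is also all the data that SL needs to store. This suggests a different question: what is the smallest sketch, of any form, that allows every label to be recovered in one pass?

The difficulty comes from the first points of the stream. They arrive before the centers are known, and something must be kept about each of them until they can be classified. Streaming estimation of the centers needs memory only linear in $p$ (Raghunathan et al., 2017), but it does not label these points. Streaming community detection with a vanishing *fraction* of errors (Yun et al., 2014) can afford to lose them. One-bit clustering (Chen and Yang, 2026) recovers all labels for two components, but it keeps $np$ bits and loses a logarithmic factor in the separation. Existing memory lower bounds for related tasks concern supervised prediction (Brown et al., 2021, 2022; Feldman et al., 2025) or worst-case $K$-means instances (Dexter et al., 2023). To our knowledge, the memory needed for one-pass exact recovery in the GMM has not been determined, even in order.

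We show that near the cutoff the SL sketch has the right size: every procedure needs a constant number of nats for each coordinate of that sketch. Further from the cutoff, it is better to store coarse copies of the early points, at a precision that decreases with the arrival time. We find the optimal precision profile, and we prove that compressing the points jointly does not improve on it.

Section 2 gives the model, Section 3 the algorithm, and Section 4 the matching upper and lower bounds. All proofs are in Appendix A.

## 2 BACKGROUND

### 2.1 Gaussian mixtures and the exact recovery cutoff

Fix $K\ge2$, $\rho\ge1$ and $\alpha>0$, and let $n\to\infty$. We observe
$$X_i=\mu_{z_i}+\epsilon_i\in\mathbb R^p,\qquad i\in[n],$$
where the labels $z_i$ are uniform on $[K]$, the $\epsilon_i$ are $N(0,I_p)$, and all are independent. The unknown centers lie in
$$\Theta=\Big\{\mu:\ \min_{k\ne l}\|\mu_k-\mu_l\|\ge\Delta,\ \max_k\|\mu_k\|\le\rho\Delta\Big\}.$$
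The loss $\ell=\ell(\hat z,z)$ is the number of wrong labels, minimized over permutations of $[K]$. Two definitions of exact recovery are in use: $\mathbb E\ell\to0$ (Ndaoud, 2022, Definition 2), and the weaker $\mathbb P(\ell=0)\to1$ (Chen and Yang, 2021). Define
$$m=\frac{8Kp}{\Delta^4},\qquad L=\log m,\qquad s(t)=\Big(\frac4{\Delta^2}+\frac mt\Big)^{-1},\qquad s=s(n).$$
Here $s(t)$ is the signal-to-noise ratio (SNR) for classifying a point with centroids built from $t$ other points. It increases with $t$, while $s(t)/t$ decreases. For $\gamma\in(0,1]$, the inequality $s(\gamma n)\ge2\log n$ is equivalent to
$$\Delta^2\ge\bar\Delta_\gamma^2:=4\Big(1+\sqrt{1+\frac{Kp}{\gamma n\log n}}\Big)\log n.\tag{1}$$
The value $\bar\Delta_1^2$ is the full-data cutoff, and $\bar\Delta_\gamma^2$ is the threshold of Zhuang et al. (2022) for SL with a sketch of $\gamma n$ points.

We assume throughout that
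$$(2+\alpha)\log n\le s\le m/L^2,\qquad \log(np)=O(L).\tag{A}$$
This holds, for some $\alpha$, whenever $p$ lies between two fixed positive powers of $n$ and $1+c\le\Delta/\bar\Delta_1\le n^{o(1)}$ for a constant $c>0$.

### 2.2 One-pass procedures

A one-pass procedure with *memory* $S$ has a state $M_t$ in a set of at most $e^S$ elements. At step $t$ it uses $t$, $M_{t-1}$, $X_t$ and a read-only random seed to compute $M_t$. It may also write the labels of any unlabelled indices $i\le t$. Written labels are final, and all labels must be written by the end of step $n$. The *backlog* is the largest possible number of points that have been read but not yet labelled after a step.

The procedure knows $n,p,K,\Delta$ and $\rho$. We do not charge for the seed or for computation.

Since the points arrive in random order, SL may take the first $\gamma n$ of them as its sketch. It then has backlog about $\gamma n$ and holds $\gamma np$ coordinates.

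## 3 PROPOSED ONE-PASS ALGORITHM

The algorithm departs from SL in three ways. Its centroids keep improving during the pass, it labels a point as soon as the evidence suffices, and it keeps only a compressed copy of each remaining point. Fix $\varepsilon>0$ small in terms of $\alpha$, and then $\eta>0$ small in terms of $\varepsilon$.

### 3.1 Sketch

Using standard Gaussian vectors $g_i$ from the seed, split $X_i$ into a *pilot point* $X_i+g_i/\eta$ and a *working point*
$$\tilde X_i=(X_i-\eta g_i)/\sqrt{1+\eta^2}.$$
This is Gaussian cloning (see Brennan et al., 2018). Given the labels, the two streams are independent, and $\tilde X_i\sim N(\tilde\mu_{z_i},I_p)$ with $\tilde\mu_k=\mu_k/\sqrt{1+\eta^2}$.

The first $t_0$ pilot points train a rough classifier (Lemma A.1), which gives every later point a *provisional label*. For $J\subset(t_0,n]$, let $J_k$ be the indices in $J$ with provisional label $k$, and let $\hat\mu_k$ be the mean of their working points. Define the bias-corrected nearest-centroid tests
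$$T^J_{kl}(x)=\frac{\big(\|x-\hat\mu_l\|^2-p/|J_l|\big)-\big(\|x-\hat\mu_k\|^2-p/|J_k|\big)}{2\|\hat\mu_k-\hat\mu_l\|}.$$
Each is affine in $x$ with a gradient of norm one, and $T^J_{lk}=-T^J_{kl}$. We divide $(t_0,n]$ into $\lceil2/\varepsilon^2\rceil$ nearly equal intervals and keep running sums and counts for each interval and provisional label.

### 3.2 Defer and lift

An *$a$-copy* of $x$ is a sample from $N(ax,(1-a^2)I_p)$. For small $a$ it can be stored in about $a^2p/2$ nats (Lemma A.3). Put
$$w(t)=(1-\varepsilon^2)\sqrt{s(t)},\qquad w_i=w(i-1-t_0),\qquad \Lambda_i=\sqrt{2(1+\varepsilon)\log\max(i,m)}.$$
Given scores $(T_{kl})$, we say that label $k$ *passes at level $h$* if $T_{kl}\ge h$ for all $l\ne k$. If several labels pass, any one may be chosen.

> **Algorithm 1: Sketch, defer and lift.**
>
> When point $i$ arrives, update the sketch and do the following. Skip lines 1 and 2 if $i\le t_0+m+1$.
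>
> 1. **(Lift)** Compute $T_{kl}=T_{kl}^{(t_0,i-1]}(\tilde X_i)$. If a label passes at level $\Lambda_i-w_i$, write it and go to the next point.
> 2. **(Guess; used only for Theorem 4.2)** If a label passes at level $w_i-\varepsilon\sqrt L$, take it as the guess and set $y_i=(2w_i-\varepsilon\sqrt L)_+$.
> 3. **(Defer)** If no guess was made, guess arbitrarily and set $y_i=0$. Store $i$, the guess, whether line 2 produced it, and an $a_i$-copy $C_i$ of $\tilde X_i$, where
> $$w_i'=\tfrac12\Big(\Lambda_i+\sqrt{(\Lambda_i^2-y_i^2)_+}\Big),\qquad a_i=\frac{w_i'}{w((1-\varepsilon^2)n)}.$$
>
> At the end of the stream, for each deferred $i$:
>
> 4. **(Late lift)** Let $J$ be the union of the intervals not containing $i$, and compute $T'_{kl}=a_iT^J_{kl}(C_i/a_i)$. If a label passes at level $\Lambda_i-w_i'$, write it. Otherwise write the guess.

*Remark 3.1 (The precision profile).* The following heuristic explains line 3. A point arriving at time $xmL$ is guessed at SNR about $xL$, so the guess is wrong with probability about $m^{-2x}$. For $x>1/2$, almost every label can be certified on arrival.

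For $x<1/2$, finding all the wrong guesses is a sparse variable selection problem. Its known boundary (Genovese et al., 2012; Butucea et al., 2018) asks for a further SNR of $\frac L2(1+\sqrt{1-2x})^2$. Each unit of SNR costs $p/(2s)$ nats, so the total memory is
$$\frac{mpL^2}{4s}\int_0^{1/2}\big(1+\sqrt{1-2x}\big)^2dx=\frac{17}{48}\cdot\frac{mpL^2}{s}.\tag{2}$$

## 4 EXACT RECOVERY GUARANTEES AND LOWER BOUNDS

The memory scale is
$$\Psi=\frac{mpL^2}{s}=\frac{32Kp^2L^2}{\Delta^6}\Big(1+\frac{2Kp}{n\Delta^2}\Big).$$

**Theorem 4.1 (Memory for exact recovery).** Assume (A).

(i) There is a one-pass procedure with memory $O(\Psi)$ and $\sup_\Theta\mathbb E\ell\to0$.

(ii) Every one-pass procedure with memory $S$ has $\inf_\Theta\mathbb P(\ell=0)\le40S/\Psi+o(1)$.

Thus the optimal memory has order $\Psi$ under either definition of exact recovery. Suppose that $\Delta$ is a fixed multiple, larger than one, of $\bar\Delta_1$. Then $\Psi\asymp mp\log n$, which is the order of the number of coordinates in the smallest sketch allowed by (1). This is of order $p^2/\log n$ when $p\le n\log n$. When $p\ge n\log n$ it is of order $np$, the number of entries in the entire data matrix.

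**Theorem 4.2 (Sharp memory cutoff).** Assume (A), $s/L\to\infty$ and $\log s=o(L)$. Fix $\varepsilon>0$.

(i) There is a one-pass procedure with memory at most $(17/48+\varepsilon)\Psi$ and $\sup_\Theta\mathbb E\ell\to0$.

(ii) Every one-pass procedure with memory at most $(17/48-\varepsilon)\Psi$ has $\sup_\Theta\mathbb E\ell\to\infty$.

Part (ii) does not use the condition $\log s=o(L)$. The next result counts points instead of nats. Let $t_*$ solve $s(t_*)=L/2$, that is,
$$t_*=\frac{mL}{2-4L/\Delta^2}.$$

**Theorem 4.3 (Sharp backlog cutoff).** Assume (A) and fix $\varepsilon\in(0,1)$.

(i) There is a one-pass procedure with backlog at most $(1+\varepsilon)t_*$ and $\sup_\Theta\mathbb E\ell\to0$.

(ii) Every one-pass procedure with backlog at most $(1-\varepsilon)t_*$, whatever its memory, has $\inf_\Theta\mathbb P(\ell=0)\to0$.

Condition (1) asks the sketch for SNR $2\log n$, whereas the optimal backlog needs only $\frac12\log m$. Since $s(4t_*)\le2L\le2\log n$, condition (1) forces $\gamma n\ge4t_*$. The ratio $\gamma n/t_*$ is unbounded as $\Delta^2/\log n\downarrow8$. The factor four is the familiar advantage of sequential tests (Wald, 1947) over tests of fixed size.

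*Remark 4.4 (A second pass).* If $n\gg mL$, two passes need only $O(pL^3)$ memory. Use Lemma A.1 with $r=\lceil L^2\rceil$ in the first pass. In the second, apply the tests $T^J$ of line 4 directly to $\tilde X_i$, at level zero. By Lemma A.2, each point is mislabelled with probability $O(n^{-1-\varepsilon})$. The nearly quadratic cost in Theorem 4.1 is therefore due to the single pass.

These results are information-theoretic: Algorithm 1 searches large codebooks and is not computationally efficient. Also, the constant $17/48$ is proved optimal only for the criterion $\mathbb E\ell\to0$. For the weaker criterion, our bounds place the constant in $[1/40,17/48]$.

**Conjecture 4.5.** In Theorem 4.2(ii), one also has $\inf_\Theta\mathbb P(\ell=0)\to0$.

## A PROOF OF MAIN RESULTS

Assumption (A) implies
$$n\ge ms\ge2mL,\qquad 8L\le4s\le\Delta^2=\sqrt{8Kp/m},\qquad\Psi\ge pL^4,\qquad \tfrac12mL\le t_*\le\tfrac23mL.\tag{3}$$
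In particular $m\Delta^2=o(p)$. A probability is *negligible* if it is $O(n^{-C})$ for every $C$, and "w.o.p." means outside an event of negligible probability. By (A), $e^{-cL^2}$ is negligible. We use standard tail bounds for binomial and $\chi^2$ variables and for the extreme singular values of Gaussian matrices.

### A.1 Auxiliary lemmas for the upper bounds

The first lemma uses a variant of the streaming block power method (Mitliagkas et al., 2013).

**Lemma A.1 (Provisional labels).** Let $r$ be an integer with $L^2\le r\le m$. For some $t_0=O(m+m\log(m/r))$, an algorithm with memory $O(prL)$ that reads only the pilot stream can give each $i>t_0$ a label $\tilde z_i$ on arrival, with the following property. W.o.p. over the first $t_0$ steps, and after renaming its labels, the pairs $(z_i,\tilde z_i)_{i>t_0}$ are conditionally i.i.d. with $\mathbb P(\tilde z_i\ne z_i)\le\eta$.

*Proof.* Clone the pilot stream and rescale. This gives streams $X'$ and $X''$, independent given the labels, with identity covariance and centers $\beta\mu_k$ for a constant $\beta=\beta(\eta)$. Let $\mathsf M$ be the $p\times K$ matrix of these centers. Put $\Gamma=\mathsf M^\top\mathsf M$ and $\Delta_0=\beta\Delta$, so that $\|\Gamma\|\le K\rho^2\Delta_0^2$. We use blocks of $n_0=\lceil Dm\rceil$ points, where $D$ is a large constant. Constants $c,C$ in this proof do not depend on $D$.

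**Step 1: a matrix inequality.** Let $F$ be a fixed $r\times K$ matrix whose columns lie in a subspace $\mathcal S$ of dimension at most $K$. Let $0\preceq\Omega\preceq I$ act as the identity on $\mathcal S^\perp$, and let $G$ have $r$ i.i.d. $N(0,\Sigma)$ rows. Then w.o.p.
$$(F+G)^\top\Omega(F+G)\succeq\tfrac12F^\top\Omega F+\tfrac r4\Sigma.\tag{4}$$
To see this, split $G=G_1+G_2$ along $\mathcal S$ and $\mathcal S^\perp$. The left side is at least $\frac12F^\top\Omega F-G_1^\top G_1+G_2^\top G_2$. With probability $1-Ce^{-cr}$, we have $G_1^\top G_1\preceq\frac r4\Sigma$ and $G_2^\top G_2\succeq\frac r2\Sigma$.

**Step 2: one block.** The algorithm holds a $p\times r$ matrix $\Phi$ with $\|\Phi\|\le1$, initially zero. The *feature* of point $j$ is $\Phi^\top X_j'+(I-\Phi^\top\Phi)^{1/2}g_j'$, with fresh standard Gaussian $g_j'$. The features form a Gaussian mixture with identity covariance whose centers are the columns of $B=\Phi^\top\mathsf M$. Put $H=B^\top B$ and $f(H)=H(I+H)^{-1}$.

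On a block with assignment matrix $Z$, the feature matrix is $A=ZB^\top+G$ with $G$ standard Gaussian. Let $Q=A(A^\top A)^{-1/2}$, and let $\mathsf X$ be the $n_0\times p$ matrix of the points $X''_j$ in the block. The update is
$$\Phi^+=\mathsf X^\top Q/(3\sqrt p).$$

With $N=Z^\top Z$, we have w.o.p.
$$\tfrac14n_0I\preceq A^\top A\preceq18n_0(I+BB^\top),\qquad\|N-\tfrac{n_0}KI\|^2\le\tfrac{n_0r}{8K},\qquad N\succeq\tfrac{n_0}{2K}I.$$
Given $Z$, we have $A^\top Z=BN+G^\top Z$, and the rows of $G^\top Z$ are i.i.d. centered Gaussian with covariance $N$. Apply (4) with $\Omega=(I+BB^\top)^{-1}$, for which $B^\top\Omega B=f(H)$. Since $Nf(H)N\succeq\frac{n_0^2}{2K^2}f(H)-\frac{n_0r}{8K}I$, this gives
$$Z^\top QQ^\top Z\succeq\frac1{18n_0}\Big(\frac12Nf(H)N+\frac r4N\Big)\succeq c\,\big(n_0f(H)+rI\big).$$

Next, $\mathsf X^\top Q=\mathsf MZ^\top Q+G'$, where $G'$ is standard Gaussian given $(Z,A)$. Since $n_0\|\Gamma\|=o(p)$ and $r=o(p)$, w.o.p. $\|\Phi^+\|\le3/4$. Applying (4) with $\Omega=I$ to $Q^\top Z\Gamma+G'^\top\mathsf M$ yields
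$$H^+\succeq\frac1{9p}\Big(\frac12\Gamma Z^\top QQ^\top Z\Gamma+\frac r4\Gamma\Big).$$

The algorithm accumulates $A^\top A$ and $\mathsf X^\top A$ with $O(L)$ digits per entry, which determines $\Phi^+$ to within $1/p$ in operator norm. This rounding replaces $H^+$ by a matrix that is at least $H^+/2-\Gamma/p^2$. Hence the stored update satisfies
$$H^+\succeq(c/p)\,\Gamma\big(n_0f(H)+rI\big)\Gamma.\tag{5}$$

**Step 3: iteration.** Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue at least $\Delta_0^2/4$. Since $f$ is operator monotone, (5) shows that
$$H\succeq h\Pi\quad\Longrightarrow\quad H^+\succeq c_1\Big(\frac{Dh}{1+h}+\frac rm\Big)\Pi,$$
with $c_1$ independent of $D$. Take $c_1D\ge4$. One block gives $h\ge c_1r/m$, and $h$ then at least doubles with each block while $h\le1$. After $O(1+\log(m/r))$ blocks, $H\succeq(c_1D/2)\Pi$.

For $u=e_k-e_l$ we have $\Delta_0^2\le u^\top\Gamma u\le\|\Gamma\|\|\Pi u\|^2+\Delta_0^2/2$. So $\|\Pi u\|^2\ge1/(2K\rho^2)$, and the feature centers have squared separation at least $cD$.

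**Step 4: labels.** Freeze $\Phi$, store the features $A$ of one more block, and solve $K$-means on them. The fitted matrix $\hat A$ satisfies $\|A-\hat A\|_F\le\|A-ZB^\top\|_F$, and $\hat A-ZB^\top$ has rank at most $2K$. Therefore, w.o.p.,
$$\|\hat A-ZB^\top\|_F^2\le8K\|A-ZB^\top\|^2\le Cn_0.$$
Every cluster has at least $n_0/(2K)$ points, so each feature center is within $C$ of a fitted center. For large $D$ this matching is a bijection. The nearest fitted center then mislabels a fresh feature with probability at most $Ke^{-cD}\le\eta$. Only $O(pr)$ numbers are stored at any time. ∎

**Lemma A.2 (Strength of the tests).** For each deterministic $J\subset(t_0,n]$ with $|J|\ge m$, w.o.p. $T^J_{kl}(\tilde\mu_k)\ge w(|J|)$ for all $k\ne l$.

*Proof.* Implicit constants here depend only on $K$ and $\rho$. W.o.p. at most $2\eta|J|$ provisional labels in $J$ are wrong, and $|J_k|=(1+O(\eta))|J|/K$. Condition on the true and provisional labels. Then $\hat\mu_k=\tilde\mu_k+\beta_k+\zeta_k$, where $\beta_k$ is fixed with norm $O(\eta\Delta)$ and the $\zeta_k\sim N(0,I_p/|J_k|)$ are independent.

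W.o.p. the quantities $\|\zeta_k\|^2-p/|J_k|$ and $\langle\zeta_k,\zeta_l\rangle$, $k\ne l$, are $O(L\sqrt p/m)=o(\Delta^2)$. The inner product of $\zeta_k$ with a fixed vector of norm $O(\Delta)$ is also $o(\Delta^2)$. So is the effect of keeping the running sums to $O(L)$ digits. With $d=\|\mu_k-\mu_l\|\ge\Delta$, it follows that
$$T_{kl}^J(\tilde\mu_k)\ge(1-O(\eta))\frac{d^2}{2\sqrt{d^2+2Kp/|J|}}\ge(1-O(\eta))\sqrt{s(|J|)}.$$
Take $\eta$ small enough. ∎

The next lemma is the rejection sampling method of Harsha et al. (2010).

**Lemma A.3 (Storing a copy).** Let $a<1$, $a^2p\ge L^2$ and $\|x\|^2\le(1+\varepsilon)p$. Up to negligible total variation distance, an $a$-copy of $x$ can be stored in $h+O(\log n)$ nats, where
$$h=-\tfrac p2\log(1-a^2)+2\varepsilon a^2p.$$

*Proof.* Let $\psi$ be the log-density of $N(ax,(1-a^2)I)$ relative to $N(0,I)$. For standard Gaussian $g$,
$$\psi\big(ax+\sqrt{1-a^2}\,g\big)=-\tfrac p2\log(1-a^2)+\tfrac{a^2}2\big(\|x\|^2-\|g\|^2\big)+a\sqrt{1-a^2}\,\langle x,g\rangle,$$
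which is at most $h$ w.o.p. Read $\lceil ne^h\rceil$ fresh standard Gaussian vectors from the seed, and accept each with probability $e^{\psi-h}\mathbf 1\{\psi\le h\}$. Store the index of the first accepted vector. It exists with probability at least $1-e^{-n/2}$, and it has the target law conditioned on $\psi\le h$. ∎

### A.2 Proof of part (i) of Theorems 4.1–4.3

For Theorems 4.1 and 4.2, take $r=\lceil m/s\rceil$. Then $t_0=O(m\log s)=o(n)$, and the sketch and the running sums use $o(\Psi)$ memory. For Theorem 4.3, take $r=\lfloor m\rfloor$, so that $t_0=O(m)$.

In both cases the set $J$ in line 4 has at least $(1-\varepsilon^2)n$ elements. Moreover, $a_i^2\asymp L/s$ and
$$a_i^2\le\frac{2(1+\varepsilon)}{(1-\varepsilon^2)^3(2+\alpha)}<1.$$
So Lemma A.3 applies w.o.p. to every working point, and each deferred point costs $O(pL/s)$ nats.

**Step 1: errors.** Fix $i$. Condition on the labels, the pilot computation and all working points other than $\tilde X_i$. This determines both families of tests applied to $i$, and w.o.p. they satisfy Lemma A.2. The number $y_i$ takes one of two deterministic values. By a union bound we may treat it as fixed and treat $C_i$ as an exact $a_i$-copy.

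Let $k=z_i$. For $l\ne k$, the scores $T_{kl}$ and $T'_{kl}$ are jointly Gaussian with unit variances and means at least $w_i$ and $w_i'$. Their centered versions $G_l$ and $G_l'$ satisfy $|\operatorname{Cov}(G_l,G_j')|\le a_i$.

A wrong label $l$ can pass in line 1 only if $G_l\le-\Lambda_i$, and in line 4 only if $G'_l\le-\Lambda_i$. The only other error is to write a wrong guess $l$. This requires $k$ to fail in line 4, so for some $j$,
$$G_j'\le-y_i',\qquad y_i':=\sqrt{(\Lambda_i^2-y_i^2)_+}.$$
If $y_i=0$, this has probability at most $e^{-\Lambda_i^2/2}$. If $y_i>0$, the wrong guess also forces $G_l\le-y_i$. Then $y_iG_l+y_i'G_j'\le-(y_i^2+y_i'^2)$, which has probability at most $\exp\{-\Lambda_i^2/(2+2a_i)\}$. This second case arises only in Theorem 4.2, where $a_i\to0$.

Point $i$ is therefore mislabelled with probability $O(\max(i,m)^{-1-\varepsilon/2})$. These probabilities sum to $o(1)$.

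**Step 2: deferred points.** Let $t_1=t_0+(1+8\varepsilon)t_*+1$. Call $i$ *exceptional* if $i>t_1$ and it is deferred, or if $t_0+m+1<i\le t_1$ and no label passes at level $w_i-\varepsilon\sqrt L$. By (3), $s((1+8\varepsilon)t_*)\ge(1+5\varepsilon)L/2$. Condition on the labels, the pilot computation and the earlier working points, and suppose the tests in line 1 satisfy Lemma A.2.

- For $i\le t_1$, an exceptional point has $G_l<-\varepsilon\sqrt L$ for some $l$. This has probability at most $Km^{-\varepsilon^2/2}$.
- For $t_1<i\le mL^3$, we have $2w_i-\Lambda_i\ge\varepsilon\sqrt L$, so the same bound holds.
- For $i>mL^3$, we have $s(i-1-t_0)\ge(1/s+2/L^3)^{-1}\ge(2+\alpha/2)\log n$. Hence $w_i\ge\Lambda_n$, and the probability is at most $K/n$.

These conditional probabilities sum to $o(m)$. By the exponential Markov inequality, w.o.p. at most $m$ points are exceptional, and so at most $t_1+m$ are deferred.

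**Step 3: resources.** For Theorem 4.3, $t_1+m=(1+8\varepsilon+o(1))t_*$. For Theorem 4.1, there are $O(mL)$ deferred points, which cost $O(\Psi)$ in total.

For Theorem 4.2, $t_0=o(mL)$. The first $t_0+m+1$ points and the exceptional points therefore cost $o(\Psi)$. Also $\Delta^2\gg L$, so $s(t)\sim t/m$ for $t\le mL$, and $t_*\sim mL/2$. Every other deferred point has $x=i/(mL)\le\frac12+O(\varepsilon)$, with $y_i^2=(4x+O(\varepsilon))L$ and $\Lambda_i^2=(2+O(\varepsilon))L$. Its cost is
$$(1+O(\varepsilon))\frac{a_i^2p}2=\frac{pL}{4s}\Big[\big(1+\sqrt{(1-2x)_+}\big)^2+O(\sqrt\varepsilon)\Big].$$
By the integral in (2), the total is $(17/48+O(\sqrt\varepsilon))\Psi$.

If a budget is about to be exceeded, the procedure gives up and writes arbitrary labels. This has negligible probability and adds $o(1)$ to $\mathbb E\ell$. Rescaling $\varepsilon$ completes the proof. ∎

### A.3 Proof outline for the lower bounds

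We compare two label vectors that differ at a single index $i$. The data seen up to time $t$ separate them by a log-likelihood ratio of about $2s(t)$ (Lemma A.4). The state holds about $S$ nats in total about the individual points (Lemma A.5). If it holds $h$ nats about $X_i$, then the points up to a later time $t'$ add at most about $4s(t')h/p$ to the log-likelihood ratio (Lemma A.7).

The last statement combines two ideas from distributed correlation testing: hypercontractivity (Sahasranand and Tyagi, 2020), and shifting a correlation by shared noise (Hadar et al., 2019). For the sharp constant we use it in two stages. The first shows that little is learned about a typical point between its arrival and time $mL/2$. The second treats the rest of the stream, through a law that interpolates between the two hypotheses.

### A.4 Auxiliary lemmas for the lower bounds

As in Ndaoud (2022), we use a Gaussian prior. Let the $\mu_k$ be i.i.d. $N(0,2\tau^2I_p)$, where $\tau^2=(1+p^{-1/4})\Delta^2/(4p)$. Then $\mu\in\Theta$ w.o.p., so it suffices to bound Bayes risks, and we may fix the seed. The $o(1)$ terms in the lemmas are uniform over procedures, indices and events.

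Call $z$ *regular* if, for every $t\in[m,n]$, each label occurs $(1\pm m^{-1/4})t/K$ times among the first $t$ indices. This holds w.o.p. Let $\mathbb P_z$ be the law of $(\mu,X)$ given $z$. Let $z^{+i}$ and $z^{-i}$ be obtained from $z$ by adding $1$ or $-1$ to $z_i$ modulo $K$.

Fix a regular $z$ and an index $i$. Put $\mathbb P_0=\mathbb P_z$, $\mathbb P_1=\mathbb P_{z^{+i}}$, $k=z_i$ and $l=z_i^{+i}$. Write $\mu_k=\nu+\theta$ and $\mu_l=\nu-\theta$, and let $\mathcal G$ consist of $\nu$ and the other $K-2$ centers. Then $\theta\sim N(0,\tau^2I)$ is independent of $\mathcal G$. With $\xi_u=\mathbf 1\{z_u=k\}-\mathbf 1\{z_u=l\}$, define
$$Y=X_i-\nu,\qquad W_t=\sum_{u\le t}\xi_u(X_u-\nu),\qquad N_t=\sum_{u\le t}\xi_u^2.$$
For $t\ge m$, regularity gives
$$\frac{pN_t\tau^4}{1+N_t\tau^2}=(1+o(1))\,s(t).\tag{6}$$

Let $R_t^\circ$ consist of $M_t$, the labels written by time $t$, and the $K$ cluster sums $\sum_{u\le t:\,z_u=a}X_u$. The *record* is $R_t=(\mathcal G,R_t^\circ)$, and it determines $W_t$. All these statistics are computed with $z$ under both hypotheses.

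Let $\mathcal I_t$ be $[t]$ with the last index of each cluster removed. For $i\in\mathcal I_t$, let $\iota_t=\iota_{t,i}$ be the information density of $(Y,R_t)$ under $\mathbb P_0$. This is the log-density of their joint law relative to the product of the marginals. Recall that the negative part of an information density, conditional or not, has mean at most one.

**Lemma A.4 (Evidence in the past).** Fix $\delta>0$. For $m\le t\le mL$, $i\le t$, and any event $F$ determined by $\mathcal G$, $X_{\le t}$ and independent randomness,
$$\mathbb P_0(F)\le e^{2s(t)+\delta L}\,\mathbb P_1(F)+o(1).$$

*Proof.* The law of $\mathcal G$ and the other $t-1$ points is the same under both hypotheses. Given them, $Y\sim N(\pm cW',(1+c)I)$, where $W'=W_t-Y$ and $c=(\tau^{-2}+N_t-1)^{-1}$. Under $\mathbb P_0$, the log-likelihood ratio is thus conditionally $N(2\chi,4\chi)$ with $\chi=c^2\|W'\|^2/(1+c)$.

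The coordinates of $W'$ are i.i.d. centered Gaussians with variance $(N_t-1)(1+(N_t-1)\tau^2)$. By (6), $\chi\le(1+o_P(1))s(t)$. Since $s(t)\le L$, the log-likelihood ratio is at most $2s(t)+\delta L$ with probability $1-o(1)$. ∎

**Lemma A.5 (Information budget).** For $m\le t\le mL$,
$$\sum_{i\in\mathcal I_t}\mathbb E_0(\iota_{t,i})_+\le S+o(\Psi).$$

*Proof.* We have
$$I(Y;R_t)\le I(Y;\mu)+I(X_i;R_t^\circ\mid\mu),$$
and $I(Y;\mu)=\frac p2\log(1+\tau^2)\le\Delta^2$. The points are independent given $\mu$, and $R_t^\circ$ does not depend on $i$. Hence
$$\sum_{i\in\mathcal I_t}I(X_i;R_t^\circ\mid\mu)\le I(X_{\mathcal I_t};R_t^\circ\mid\mu)\le S+t\log(K+1)+\tfrac12Kp\log t.$$
The last term accounts for the cluster sums, in each of which the omitted point acts as unit Gaussian noise. By (3), both $t\Delta^2$ and $p\log t$ are $o(\Psi)$. ∎

We use Nelson's (1973) hypercontractive inequality in the following form. If the coordinate pairs of $(Y,Y')$ are i.i.d. centered Gaussian with correlation $\varrho$, then for every $\delta>0$,
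$$\big\|\mathbb E[f(Y)\mid Y']\big\|_{1+\delta}\le\|f(Y)\|_{1+\delta\varrho^2}.$$

**Lemma A.6 (Contraction).** Let $Y\sim N(0,vI_p)$, let $(Y,G)$ have information density $\iota$, and let $g\sim N(0,I_p)$ be independent of $(Y,G)$. For $\varphi$ with values in $[0,1]$, $d\in\mathbb R$, $h,u\ge0$ and $\delta>0$,
$$\mathbb E\big[\varphi(G,dY+g)\mathbf 1\{\iota\le h\}\big]\le2e^{(1+\delta)d^2vh+u}\,\mathbb E\varphi(G,g)+e^{-\delta u}+\sqrt p\,d^2v.$$

*Proof.* Let $\gamma'=N(0,(1+d^2v)I)$ be the law of $dY+g$. Given $G$, the function $f=e^\iota\mathbf 1\{\iota\le h\}$ of $Y$ is bounded by $e^h$ and has integral at most one under $N(0,vI)$. Let $F$ be the density, relative to $\gamma'$, of the conditional law of $dY+g$ restricted to $\{\iota\le h\}$. Nelson's inequality with $\varrho^2\le d^2v$ gives
$$\int F^{1+\delta}d\gamma'\le e^{\delta(1+\delta)d^2vh}.$$
So the set where $F>e^{(1+\delta)d^2vh+u}$ contributes at most $e^{-\delta u}$.

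The Kullback–Leibler divergence of $\gamma'$ from $N(0,I)$ is at most $pd^4v^2/4$. By Pinsker's inequality, the set where their density ratio exceeds $2$ has $\gamma'$-measure at most $\sqrt p\,d^2v$. Outside these two sets, the density relative to $N(0,I)$ is at most $2e^{(1+\delta)d^2vh+u}$. ∎

We now define the interpolating laws. Let $m\le t\le mL$ and $i\in\mathcal I_t$, and let $t<t'\le n$ with $t'/t$ bounded away from one. Put $c=(\tau^{-2}+N_t)^{-1}$ and $N'=N_{t'}-N_t$. Under $\mathbb P_j$, $j\in\{0,1\}$, the posterior of $\theta$ given $(\mathcal G,X_{\le t})$ is $N(c(W_t-2jY),cI)$. Therefore
$$U:=\frac{W_{t'}-W_t}{\sqrt{N'(1+cN')}}=b(W_t-2jY)+g,\qquad b^2=\frac{N'c^2}{1+cN'},\tag{7}$$
where $g$ is standard Gaussian and independent of $(\mathcal G,X_{\le t})$. By (6) and (3),
$$b^2\le(1+o(1))\,s(t')/p,\qquad b^2\sqrt p=O(m^{-1/2}).\tag{8}$$
By sufficiency, the law of $X_{(t,t']}$ given $(\mathcal G,X_{\le t},U)$ depends only on $(\mathcal G,U)$, and it is the same for both $j$.

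For $\lambda\in[0,1]$, let $\mathbb Q_\lambda$ draw $(\mathcal G,X_{\le t})$ from $\mathbb P_0$, set $U=b(W_t-2\lambda Y)+g$, and draw $X_{(t,t']}$ from this conditional law. Thus $\mathbb Q_0$ agrees with $\mathbb P_0$. A *blurred copy* of $Y$ is $Y$ plus fresh $N(0,\sqrt p\,I)$ noise.

**Lemma A.7 (Evidence in the future).** Let $V$ and $V'$ be blurred copies of $Y$, and let $R$ be either $R_t$ or $(R_t,V')$. Fix $\delta\in(0,1)$ and $j\in\{0,1\}$. Suppose that
$$\mathbb P_0(F)\le e^B\,\mathbb P_j(F)+o(1)\quad\text{for all }F\in\sigma(R,V).$$
Then, for all $h\ge0$ and $E\in\sigma(R,X_{(t,t']})$,
$$\mathbb Q_\lambda(E,\ \iota_t\le h)\le\exp\Big\{B+(4+\delta)(\lambda-j)^2\frac{s(t')h}p+\delta L\Big\}\,\mathbb P_j(E)+o(1).$$

*Proof.* Neither $E$ nor $\iota_t$ involves $V$. So, under both $\mathbb Q_\lambda$ and $\mathbb P_j$, we may realize the noise in (7) as
$$g=-2bj(V-Y)+\sqrt{1-\kappa}\,g',\qquad\kappa=4j^2b^2\sqrt p=o(1),$$
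with a fresh standard Gaussian $g'$. Under $\mathbb Q_\lambda$ this gives
$$U=b(W_t-2jV)+\sqrt{1-\kappa}\,(dY+g'),\qquad d=\frac{2b(j-\lambda)}{\sqrt{1-\kappa}}.$$
Under $\mathbb P_j$ the same formula holds with $d=0$. The first term is a function of $G=(R,V)$. Hence there is a single function $\varphi$ with values in $[0,1]$ such that
$$\mathbb Q_\lambda(E,\iota_t\le h)=\mathbb E_0\big[\varphi(G,dY+g')\mathbf 1\{\iota_t\le h\}\big],\qquad\mathbb P_j(E)=\mathbb E_j\varphi(G,g').$$

Under $\mathbb P_0$, $Y\sim N(0,vI)$ with $v=1+\tau^2$. Let $\iota$ be the information density of $(Y,G)$. Then $\iota-\iota_t$ is a conditional information density with mean at most $I(Y;V,V')\le v\sqrt p$. So $\iota\le\iota_t+L\sqrt p$ with probability $1-o(1)$.

Let $\mathcal B$ be the set where the likelihood ratio of $G$ under $\mathbb P_0$ against $\mathbb P_j$ is at most $e^{B+\delta L/4}$. The hypothesis gives $\mathbb P_0(\mathcal B^c)\le e^{-\delta L/4}+o(1)$. Moreover,
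$$\mathbb E_0[\varphi(G,g')\mathbf 1_{\mathcal B}]\le e^{B+\delta L/4}\,\mathbb P_j(E).$$

Apply Lemma A.6 to $\varphi\mathbf 1_{\mathcal B}$, with level $h+L\sqrt p$, with $u=\delta L/4$, and with $\delta/5$ in place of $\delta$. By (8),
$$d^2v\le(4+o(1))(\lambda-j)^2s(t')/p,\qquad d^2vL\sqrt p=o(1).$$
The claim follows. ∎

### A.5 Proof of Theorem 4.1(ii)

Take $t=\lfloor mL/4\rfloor$, $t'=n$, $h=pL/(10s)$, $\lambda=0$, $j=1$ and $\delta=0.01$. Let $E_z=\{\ell(\hat z,z)=0\}$, which is determined by $R_t$ and $X_{(t,n]}$. Since $2s(t)\le L/2$, Lemmas A.4 and A.7 give, for regular $z$ and $i\in\mathcal I_t$,
$$\mathbb P_z(E_z)\le\mathbb P_z(\iota_{t,i}>h)+m^{0.95}\,\mathbb P_{z^{+i}}(E_z)+o(1).$$

Average over $i$ and $z$. We may assume $S\le\Psi$. By Lemma A.5 and Markov's inequality, the first term contributes at most $40S/\Psi+o(1)$. For the second term, a change of variables gives
$$\operatorname*{avg}_z\sum_{i\le t}\mathbb P_{z^{+i}}(E_z)=\operatorname*{avg}_z\sum_{i\le t}\mathbb P_z(E_{z^{-i}})\le K!.$$
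The inequality holds because the vectors $z^{-i}$ are distinct, and at most $K!$ label vectors have zero loss against a given output. The second term therefore contributes $O(m^{0.95}/t)=o(1)$. ∎

### A.6 Proof of Theorem 4.2(ii)

Suppose that, along a subsequence, $S\le\Psi$ and the Bayes risk $\mathbb E\ell$ is bounded. We show that $\liminf S/\Psi\ge17/48$. Let $\bar t=\lfloor mL/2\rfloor\le n/4$.

**Step 1: reduction to two-point tests.** Let $\pi_z$ be the permutation that best aligns $\hat z$ with $z$ on $(\bar t,n]$, with ties broken in a fixed order. For $i\le\bar t$, put $E_{z,i}=\{\pi_z(\hat z_i)\ne z_i\}$.

A regular $z$ has at least $n/(2K)$ points of each cluster in $(\bar t,n]$. So $\pi_z$ is the globally optimal permutation whenever $\ell<n/(4K)$. Whether or not this occurs, $\sum_{i\le\bar t}\mathbf 1_{E_{z,i}}\le4K\ell$. Thus
$$\operatorname*{avg}_z\sum_{i\le\bar t}\mathbb P_z(E_{z,i})=O(1).$$

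Since $\pi_{z^{+i}}=\pi_z$, we have $E_{z,i}^c\subset E_{z^{+i},i}$. We can therefore fix a regular $z$ for which
$$\sum_{i\le\bar t}\big[\mathbb P_z(E_{z,i})+\mathbb P_{z^{+i}}(E_{z,i}^c)\big]=O(1).$$
For all but $O(m)=o(\bar t)$ indices $i\le\bar t$, it follows that
$$\mathbb P_0(E_{z,i})+\mathbb P_1(E_{z,i}^c)\le1/m.\tag{9}$$

**Step 2: evidence available at time $\bar t$.** Fix an integer $q\ge2$ and $\beta\in(0,1)$, and put $\delta=\beta/(14q)$. For $1\le a<q$, let $t=\lfloor a\bar t/q\rfloor$ and $x=a/(2q)$, so that $s(t)\le xL$. Consider the indices $i\in\mathcal I_t$ with $i>(a-1)\bar t/q$.

By Lemma A.5, the average of $\mathbb E_0(\iota_{t,i})_+$ over these indices is $O(pL/s)$. Since $s/L\to\infty$, all but $o(\bar t)$ of them satisfy $\mathbb E_0(\iota_{t,i})_+\le p\sqrt{L/s}$. For such an index, $\mathbb P_0(\iota_{t,i}>\delta p)=o(1)$.

Apply Lemma A.7 with $R=(R_t,V')$, $t'=\bar t$, $\lambda=0$, $j=1$ and $h=\delta p$. Lemma A.4 supplies its hypothesis with $B=(2x+\delta)L$. We have $s(\bar t)\le L/2$, and $(R_{\bar t},V')$ is a function of $(R,X_{(t,\bar t]})$. Hence
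$$\mathbb P_0(F)\le m^{2x+5\delta}\,\mathbb P_1(F)+o(1)\qquad\text{for all }F\in\sigma(R_{\bar t},V').\tag{10}$$

**Step 3: information retained at time $\bar t$.** Take an index satisfying (9) and (10), and set
$$\lambda=\frac1{1+\sqrt{1-2x}},\qquad h_a=(1-\beta)\frac{pL}{4\lambda^2s}.$$
Note that $(1-\lambda)^2/\lambda^2=1-2x\ge1/q$. Apply Lemma A.7 from time $\bar t$ to time $n$, with $R=R_{\bar t}$. For $j=0$ its hypothesis holds with $B=0$, and for $j=1$ it is (10). The law $\mathbb Q_\lambda$ is the same in both applications, and we obtain
$$\mathbb Q_\lambda(E_{z,i},\ \iota_{\bar t}\le h_a)\le m^{(1+\delta/4)(1-\beta)+\delta}\,\mathbb P_0(E_{z,i})+o(1),$$
$$\mathbb Q_\lambda(E^c_{z,i},\ \iota_{\bar t}\le h_a)\le m^{2x+(1+\delta/4)(1-\beta)(1-2x)+6\delta}\,\mathbb P_1(E^c_{z,i})+o(1).$$

Both exponents are at most $1-\beta/(2q)$. The variable $\iota_{\bar t}$ depends only on $(\mathcal G,X_{\le\bar t})$, so it has the same law under $\mathbb Q_\lambda$ as under $\mathbb P_0$. Adding the two bounds and using (9) gives $\mathbb P_0(\iota_{\bar t,i}\le h_a)=o(1)$. Therefore
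$$\mathbb E_0(\iota_{\bar t,i})_+\ge(1-o(1))\,h_a.$$

**Step 4: summation.** For each $a$, this bound holds for $(1-o(1))\bar t/q$ indices. Lemma A.5 at time $\bar t$ now gives
$$\liminf\frac S\Psi\ge(1-\beta)\sum_{a=1}^{q-1}\frac1{2q}\cdot\frac{\big(1+\sqrt{1-a/q}\big)^2}4.$$
As $q\to\infty$ and $\beta\to0$, the right side tends to $\frac14\int_0^{1/2}(1+\sqrt{1-2x})^2dx=17/48$. ∎

### A.7 Proof of Theorem 4.3(ii)

Let $t=\lfloor(1-\varepsilon/2)t_*\rfloor$. By (3), $1/s(t)\ge(2/L)(1+3\varepsilon/8)$, so $2s(t)\le(1-\varepsilon/4)L$.

Let $F_{z,i}$ be the event that $i$ has been labelled by time $t$ and that all labels written by then agree with $z$ after some permutation. For regular $z$, Lemma A.4 gives
$$\mathbb P_z(F_{z,i})\le m^{1-\varepsilon/8}\,\mathbb P_{z^{+i}}(F_{z,i})+o(1).$$
As before,
$$\operatorname*{avg}_z\sum_{i\le t}\mathbb P_{z^{+i}}(F_{z,i})=\operatorname*{avg}_z\sum_{i\le t}\mathbb P_z(F_{z^{-i},i})\le K!,$$
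because for a given permutation, $i$ must be the only written index that disagrees with $z$. The expected number of events $F_{z,i}$ that occur is therefore $o(t)$.

If the backlog is at most $(1-\varepsilon)t_*$ and $\ell=0$, then at least $\varepsilon t_*/3$ of these events occur. Markov's inequality gives $\mathbb P(\ell=0)\to0$. ∎
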